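# The Cost of Blind Hyperspectral and Multispectral Image Fusion: Sharp Complexity Exponents for Separability and Nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind fusion reconstructs a high-resolution hyperspectral image (HR-HSI) from a hyperspectral and a multispectral observation when the point spread function (PSF) and the spectral response function (SRF) are both unknown. A recent tensor model imposes a separable PSF and a nonnegative HR-HSI, and its solver is designed to find stationary points. This paper determines what it costs to actually fit the data. For noise-free input of size $N$ and a target mean squared misfit $\epsilon$, we consider running times $N^{O(\epsilon^{-a})}$ and identify the best exponent $a$ under the exponential time hypothesis. With neither restriction, the problem is solvable in polynomial time. Separability raises the exponent to exactly $1/2$. Nonnegativity raises it to exactly $1$, whether or not the PSF is separable. The upper bounds come from two approximation schemes that also apply to noisy data, one of which covers the full regularized model. The lower bounds hold for every fixed resolution ratio $d\ge2$ and also establish NP-hardness.

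## 1. Introduction.

A hyperspectral image (HSI) has many bands and few pixels, while a multispectral image (MSI) of the same scene has many pixels and few bands. Fusion combines them into an HR-HSI. In the blind setting, the PSF that produced the HSI and the SRF that produced the MSI must be inferred from the same two images.

Model-based blind methods follow two routes. The first calibrates the sensors and then solves a non-blind problem. It uses the fact that the spatially degraded MSI equals the spectrally degraded HSI, as in HySure [23]. The second estimates all unknowns together. Gao, Ng, and Cui [12] recently proposed a model of this kind. It has a separable circulant PSF, simplex constraints on the PSF and SRF, a nonnegative HR-HSI, and a transformed tubal nuclear norm (TTNN) penalty. They give an $O(\epsilon^{-4})$ iteration bound for reaching an $\epsilon$-stationary point.

Stationarity does not imply that the data have been fitted. Moreover, separability and nonnegativity are introduced to shrink the solution space, and their effect on the difficulty of the search has not been examined. We therefore ask how much computation a fit of prescribed accuracy requires, and which constraint is responsible for that cost.

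**1.1. Contributions.** We answer both questions, as summarized in Table 1.1. The contributions have three parts.

(i) Global approximation schemes. The model of [12], with intensities in $[0,1]$, can be minimized to additive error $\epsilon$ per pixel in time $N^{O(1/\epsilon)}$. A separable sensor can be calibrated to root mean squared error within $\sqrt\epsilon$ of the optimum in time $N^{O(1/\sqrt\epsilon)}$. The halved exponent comes from a convex majorant of the bilinear residual.

(ii) The cost of separability. Calibration with a general PSF is a convex quadratic program. With a separable PSF it is NP-hard, and the exponent $1/2$ is optimal under the exponential time hypothesis (ETH). This holds for noise-free data, even with a single band.

(iii) The cost of nonnegativity. Once the HR-HSI must be nonnegative, the optimal exponent is $1$ for both classes of PSF. This again holds for noise-free data, and it persists for all fixed values of the regularization parameters.

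**Table 1.1.** *Cost of reaching misfit $\epsilon$ on noise-free data. Under ETH, none of the exponents of $\epsilon^{-1}$ can be lowered (Theorem 5.5).*

| PSF | Calibration, or fusion with a signed HR-HSI | Fusion with a nonnegative HR-HSI |
|---|---|---|
| General | polynomial | $N^{O(\epsilon^{-1})}$ |
| Separable | $N^{O(\epsilon^{-1/2})}$ | $N^{O(\epsilon^{-1})}$ |

**1.2. Related work.** Existing fusion theory mainly concerns recoverability under low-rank assumptions [8, 15, 22], including nonseparable blur [25] and polynomial-time recovery under a mixing model [16]. We know of no earlier hardness result or global approximation guarantee for the blind model. Zhang [26] showed that nonnegativity can create spurious local minima in low-rank recovery, which obstructs local methods but not all algorithms. The closest hardness results concern the decomposition of a distribution into a convolution [5] and the recognition of sumsets [2]. They do not give the dependence on accuracy obtained here.

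Several of our tools are borrowed. Sampling a point of a simplex is Maurey's method [20]. It underlies approximation schemes for games [4, 17] and for polynomials on the simplex [7]. Guessing a sample and then linearizing goes back to [3], and ETH lower bounds matching such schemes are known for free games [1]. Routing a graph through a structured network is standard in probabilistically checkable proofs (PCPs) [21]. The new difficulty is that all our constraints must come from one shift-invariant blur, and the data must be exactly consistent with a solution that the reduction does not know.

**1.3. Organization.** Section 2 collects preliminaries, and Section 3 formulates the computational problems. Section 4 presents the algorithms. Section 5 proves the lower bounds and the main theorems. Section 6 concludes.

## 2. Preliminaries.

Tensors are written in calligraphic letters, and $\times_l$ is the mode-$l$ product. The unit simplex in $\mathbb R^n$ is $\mathbb S_n$. Its subset $\mathbb S_n^k$ consists of the vectors whose entries are multiples of $1/k$, so $|\mathbb S_n^k|\le n^k$. A hat denotes the unnormalized discrete Fourier transform, and $\operatorname{circ}(b)$ is the circulant matrix with first column $b$. For a fixed unitary matrix $\Phi$, the norm $\|\mathcal S\|_{\rm TTNN}$ is the sum of the nuclear norms of the frontal slices of $\mathcal S\times_3\Phi$ [24].

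For real functions on $\mathbb Z_m$, juxtaposition denotes cyclic convolution, so $\|ff'\|_p\le\|f\|_1\|f'\|_p$. The unit mass at $u$ is $z^u$, and the identity $z^0$ is also written $1$. We put $\bar f(u)=f(-u)$ and $\Sigma f=\sum_u f(u)$. If $m$ is an odd prime, $\chi$ denotes the Legendre symbol modulo $m$. It has zero sum, and its autocorrelation is $m-1$ at the origin and $-1$ elsewhere. Hence

$$\Sigma(\chi f)=0,\qquad \|\chi f\|_\infty\le\|f\|_1,\qquad \frac{\|\chi f\|_2^2}{m}=\|f\|_2^2-\frac{(\Sigma f)^2}{m}. \tag{2.1}$$

For a graph $\Gamma$, the size of a maximum cut is $\operatorname{mc}(\Gamma)$ and the independence number is $\alpha(\Gamma)$. ETH [14] asserts that 3-SAT in $n$ variables cannot be solved in time $2^{o(n)}$.

**Lemma 2.1 (Sampling).** *Let $\tilde b$ be the empirical distribution of $k$ independent draws from a distribution $b$ on a finite abelian group. Then $\mathbb E\tilde b=b$, and every Fourier coefficient $Z$ of $\tilde b-b$ satisfies $\mathbb E|Z|^2\le1/k$ and $\mathbb E|Z|^4\le4/k^2$.*

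*Proof.* The variable $kZ$ is a sum of $k$ independent centered copies of some $X$ with $|X|\le2$ and $\mathbb E|X|^2\le1$. Thus $\mathbb E|kZ|^2\le k$ and $\mathbb E|kZ|^4\le4k+3k(k-1)\le4k^2$. ∎

**Lemma 2.2 (Beneš routing [6]).** *Every permutation of $\{0,\dots,2^r-1\}$ can be written, in time polynomial in $2^r$, as a composition $\pi_{2r-1}\circ\dots\circ\pi_1$ of permutations, where $\pi_j$ changes at most one binary digit, whose position depends only on $j$.*

**Lemma 2.3 (Gap Max-Cut [11, Section 6]).** *There are constants $\Delta$ and $\gamma>0$ for which the following problem is NP-hard. Given an $n$-vertex graph $\Gamma$ of degree at most $\Delta$ and an integer $\kappa$, distinguish $\operatorname{mc}(\Gamma)\ge\kappa$ from $\operatorname{mc}(\Gamma)\le\kappa-\gamma n$. Under ETH, this problem cannot be solved in time $2^{O(n^{1-\beta})}$ for any $\beta>0$.*

Lemma 2.3 is a consequence of almost linear PCPs [9, 18] and the bounded-degree reductions of [19].

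## 3. Blind fusion as a computational problem.

**3.1. The model.** The observations are rational tensors $\mathcal H\in[0,1]^{I'\times J'\times K}$ and $\mathcal M\in[0,1]^{I\times J\times K'}$, where $I=dI'$ and $J=dJ'$. The ratio $d\ge2$, the numbers of bands, and nonempty disjoint windows $\Omega_1,\dots,\Omega_{K'}\subset\{1,\dots,K\}$ are fixed. An SRF is a matrix $P_3\in\mathbb R^{K'\times K}$ whose $i$th row is a probability vector supported on $\Omega_i$.

A PSF is a probability distribution $x$ on $\mathbb Z_I\times\mathbb Z_J$. It acts on each band $Y$ by

$$(\mathcal P_xY)(i,j)=\sum_{u,v}x(u,v)\,Y(di-u,dj-v),$$

and $\|\mathcal P_x\|_2\le1$. The PSF is *separable* if $x=b_1b_2^\top$ with $b_1\in\mathbb S_I$ and $b_2\in\mathbb S_J$. In that case $\mathcal P_x\mathcal S=\mathcal S\times_1P_1\times_2P_2$, where $P_l=D_l\operatorname{circ}(b_l)$ and $D_l$ keeps every $d$th row.

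For $0\le s,t<d$, define the *phases* $x^{st}(u,v)=x(du+s,dv+t)$ and $Y^{st}(u,v)=Y(du-s,dv-t)$. With $*$ denoting convolution on $\mathbb Z_{I'}\times\mathbb Z_{J'}$, we have

$$\mathcal P_xY=\sum_{s,t}x^{st}*Y^{st}. \tag{3.1}$$

After division by the number of pixels, the model of [12] minimizes

$$F=\frac1{IJ}\Big(\frac12\|\mathcal H-\mathcal P_x\mathcal S\|_F^2+\frac{\lambda_1}2\|\mathcal M-\mathcal S\times_3P_3\|_F^2+\lambda_2\|\mathcal S\|_{\rm TTNN}\Big) \tag{3.2}$$

over $\mathcal S\ge0$, separable PSFs $x$, and SRFs $P_3$. Here $\lambda_1>0$ and $\lambda_2\ge0$ are fixed. Let $F^*$ be the minimum over the feasible points with $\mathcal S\le1$.

**3.2. Calibration and fusion.** Put $\mathcal R=\mathcal P_x\mathcal M-\mathcal H\times_3P_3$, and define the misfits

$$E_{\rm cal}=\frac{\|\mathcal R\|_F^2}{I'J'K'},\qquad E_{\rm fus}=\frac{\|\mathcal H-\mathcal P_x\mathcal S\|_F^2+\|\mathcal M-\mathcal S\times_3P_3\|_F^2}{IJ}.$$

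The data are *noise-free* if $E_{\rm fus}=0$ for some separable PSF, some SRF, and some $\mathcal S$ with entries in $[0,1]$.

**Definition 3.1.** Given noise-free data and a rational $\epsilon\in(0,1)$, we consider three problems.

- *Calibration* asks for $(x,P_3)$ with $E_{\rm cal}\le\epsilon$.
- *Signed fusion* asks for $(\mathcal S,x,P_3)$ with $E_{\rm fus}\le\epsilon$.
- *Nonnegative fusion* additionally requires $\mathcal S\ge0$.

Each has a *general* version and a *separable* version, according to the class from which $x$ must be taken. Let $N$ be the bit length of the input, including $\epsilon$. The *exponent* of a problem is the infimum of all $a\ge0$ for which it can be solved in time $N^{O(\epsilon^{-a})}$.

The first two problems are equivalent, by the following lemma.

**Lemma 3.2.** *(i) For every real $\mathcal S$, each band of $\mathcal R$ has mean square at most $2d^2E_{\rm fus}$.*

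*(ii) From $(x,P_3)$ with $E_{\rm cal}\le\epsilon$, one can compute in polynomial time a PSF of the same class and a real $\mathcal S$ with $E_{\rm fus}=O(\epsilon)$.*

*Proof.* Statement (i) follows from the identity

$$\mathcal R=\mathcal P_x(\mathcal M-\mathcal S\times_3P_3)-(\mathcal H-\mathcal P_x\mathcal S)\times_3P_3,$$

since $\mathcal P_x$ and the rows of $P_3$ have norm at most one.

For (ii), mix $x$ with the unit mass at the origin, giving the latter weight $t\in(0,\epsilon]$. In the separable case, mix each of $b_1,b_2$ instead. Every entry of $\mathcal R$ changes by at most $4t$. Each Fourier coefficient of the new $x^{00}$ is a polynomial in $t$ of degree at most two that equals one at $t=1$. Hence, among any $2I'J'+1$ values of $t$, one makes all these coefficients nonzero. For that value, $\mathcal P_x$ is surjective by (3.1).

Let $\dagger$ denote the pseudoinverse, and set

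$$\mathcal S_0=\mathcal M\times_3P_3^\dagger,\qquad \mathcal S=\mathcal S_0+\mathcal P_x^\dagger\big[(\mathcal H-\mathcal P_x\mathcal S_0)\times_3(\mathrm{Id}-P_3^\dagger P_3)\big].$$

Then $\mathcal S\times_3P_3=\mathcal M$ and $\mathcal H-\mathcal P_x\mathcal S=-\mathcal R\times_3P_3^\dagger$. Since the windows are disjoint, $\|P_3^\dagger\|_2^2\le K$. ∎

The residual $\mathcal R$ is linear in $(x,P_3)$. General calibration is therefore a convex quadratic program, and both it and general signed fusion are solvable in polynomial time.

## 4. Algorithms.

The data may be noisy throughout this section.

**4.1. Calibration by convex majorization.** Rounding both kernels to $\mathbb S^k$ would cost $O(k^{-1/2})$ in the root mean squared residual. We instead use the rounded kernels as centers of linearization, which costs $O(k^{-1})$. Define

$$\mathcal B(v_1,v_2)=\mathcal M\times_1D_1\operatorname{circ}(v_1)\times_2D_2\operatorname{circ}(v_2),\qquad Q_l(v)=\|\mathcal M\times_l\operatorname{circ}(v)^2\|_F.$$

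Given centers $\tilde b_1,\tilde b_2$, put $v_l=b_l-\tilde b_l$ and

$$\mathcal U(b_1,b_2,P_3)=\|\mathcal R-\mathcal B(v_1,v_2)\|_F+\tfrac12\big(Q_1(v_1)+Q_2(v_2)\big). \tag{4.1}$$

**Lemma 4.1.** *The function $\mathcal U$ is convex, and $\|\mathcal R\|_F\le\mathcal U\le\|\mathcal R\|_F+Q_1(v_1)+Q_2(v_2)$.*

*Proof.* Since $\mathcal R=\mathcal B(b_1,b_2)-\mathcal H\times_3P_3$ and $\mathcal B$ is bilinear, $\mathcal R-\mathcal B(v_1,v_2)$ is affine in $(b_1,b_2,P_3)$. Let $\rho(\omega_1,\omega_2)\ge0$ be the spatial power spectrum of $\mathcal M$, summed over the bands and normalized so that $\sum\rho=\|\mathcal M\|_F^2$. Parseval's identity gives

$$Q_l(v)^2=\sum_\omega\rho(\omega)|\hat v(\omega_l)|^4. \tag{4.2}$$

Thus $Q_l$ is the square of a seminorm, and $\mathcal U$ is convex. Subsampling does not increase the norm, so the Cauchy–Schwarz inequality yields

$$\|\mathcal B(v_1,v_2)\|_F^2\le\sum_\omega\rho(\omega)|\hat v_1(\omega_1)|^2|\hat v_2(\omega_2)|^2\le Q_1(v_1)Q_2(v_2).$$

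Hence $\|\mathcal B(v_1,v_2)\|_F\le(Q_1+Q_2)/2$, and both bounds follow from the triangle inequality. ∎

> **Algorithm 4.1** (Separable calibration). For each $(\tilde b_1,\tilde b_2)\in\mathbb S_I^k\times\mathbb S_J^k$, minimize (4.1) over $b_1\in\mathbb S_I$, $b_2\in\mathbb S_J$, and all SRFs. Return the minimizer with the least $E_{\rm cal}$.

**Theorem 4.2.** *The output of Algorithm 4.1 satisfies $\sqrt{E_{\rm cal}}\le\min\sqrt{E_{\rm cal}}+4d/k$, where the minimum is over all separable PSFs and all SRFs.*

*Proof.* Fix a minimizer $(b_1,b_2,P_3)$ of $E_{\rm cal}$, and sample $\tilde b_l$ from $b_l$ as in Lemma 2.1. By (4.2),

$$\mathbb EQ_l(v_l)\le\big(\mathbb EQ_l(v_l)^2\big)^{1/2}\le2\|\mathcal M\|_F/k.$$

For some pair of centers, therefore, $\min\mathcal U\le\min\|\mathcal R\|_F+4\|\mathcal M\|_F/k$. The first inequality of Lemma 4.1 and the bound $\|\mathcal M\|_F\le d\sqrt{I'J'K'}$ complete the proof. ∎

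**4.2. The full model.** For a fixed sensor, (3.2) is convex in $\mathcal S$.

> **Algorithm 4.2** (Fusion). For each $(b_1,b_2)\in\mathbb S_I^k\times\mathbb S_J^k$ and each SRF whose entries are multiples of $1/k$, minimize (3.2) over $0\le\mathcal S\le1$. Return the best point found.

**Theorem 4.3.** *The output of Algorithm 4.2 satisfies $F\le F^*+(K+\lambda_1K'/2)/k$.*

*Proof.* Fix $(\mathcal S,b_1,b_2,P_3)$ attaining $F^*$. Sample $b_1$, $b_2$, and the rows of $P_3$ independently, keeping $\mathcal S$ unchanged. Both degraded images are then unbiased, so each squared residual increases in expectation by a variance.

For independent $X,Y$ of modulus at most one, $\operatorname{Var}(XY)\le\operatorname{Var}X+\operatorname{Var}Y$. Each Fourier coefficient of the sampled PSF thus has variance at most $2/k$. The spatial variance is therefore at most $2\|\mathcal S\|_F^2/k\le2IJK/k$. Each sampled MSI band is the mean of $k$ independent images of squared norm at most $IJ$, so the spectral variance is at most $IJK'/k$. The TTNN term is unchanged. Some sample therefore attains the stated bound. ∎

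**4.3. Complexity analysis.** Algorithms 4.1 and 4.2 solve at most $(IJ)^k$ and $(IJK^{K'})^k$ convex programs, respectively. Each program has a Lipschitz objective on a polytope. The ellipsoid method [13] solves it in time polynomial in $N$ and the logarithm of the inverse tolerance.

Taking $k=\lceil5d/\sqrt\epsilon\rceil$ solves separable calibration in time $N^{O(\epsilon^{-1/2})}$. Taking $k=O(1/\epsilon)$ attains $F\le F^*+\epsilon$ in time $N^{O(\epsilon^{-1})}$. The choice $\lambda_1=1$, $\lambda_2=0$ gives $F=E_{\rm fus}/2$, so the latter bound also applies to both versions of nonnegative fusion.

## 5. Lower bounds.

We now show that these exponents cannot be improved. The notation $\tilde O$ hides powers of $\log n$.

**5.1. Graphs with few differences.** A convolution sees only differences of positions. For a set $V$ of integers and a set $T=-T$ with $0\notin T$, let $\Gamma(V,T)$ be the graph on $V$ in which $u,v$ are adjacent when $u-v\in T$. To preserve the exponents, $V$ must lie in a short interval and $T$ must be very small.

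**Lemma 5.1.** *Let $\Gamma$ have $n\ge2$ vertices and degree bounded by a constant $\Delta$, and put $r=\lceil\log_2n\rceil$. In polynomial time one can compute an integer $W=\tilde O(n)$ and sets*

$$V\subset[W,2W),\qquad T=-T\subset(-W,W)\setminus\{0\},\qquad |T|=\tilde O(1),$$

*such that $\Gamma(V,T)$ is isomorphic to $\Gamma$ with $2r$ new vertices inserted into every edge.*

*Proof.* Give the vertices distinct *addresses* in $\{0,\dots,2^r-1\}$. Orient the edges and color them properly with $2\Delta$ colors. Each color class maps tails injectively to heads. Extend this map to a permutation and factor it by Lemma 2.2.

Replace an edge $u\to u'$ of color $c$ by a path $u,y_1,\dots,y_{2r},u'$. Give $y_1$ the address of $u$, and give $y_{j+1}$ the image under $\pi_j$ of the address of $y_j$. Then $y_{2r}$ has the address of $u'$. For fixed $(c,j)$, the address determines the vertex $y_j$.

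The *type* of $y_j$ is $(c,j,\nu)$, where $\nu$ is the address of its successor minus its own address. There are at most three values of $\nu$ for each $j$. All original vertices share one further type. Number the types $0,\dots,P-1$, where $P=O(r)$, and put $\phi(i)=i+2Pi^2$. For $i\ne i'$, the difference $\phi(i)-\phi(i')$ determines $i-i'$ and $i^2-i'^2$, and hence $(i,i')$.

Set $W=2^{r+2}P^3$, and place each vertex at the integer

$$W+\text{address}+2^{r+1}\phi(\text{type}).$$

These integers are distinct and lie in $[W,2W)$. Let $T$ consist of the differences of consecutive path vertices, with both signs. Such a difference is determined by the two types, so $|T|\le2P^2$.

It remains to exclude unwanted edges. Suppose that $v'-v=y'-y$, where $v,v'\in V$ and $y'$ follows $y$ on a path. Reduction modulo $2^{r+1}$ shows that the two address differences agree. The property of $\phi$ then shows that $v,v'$ have the types of $y,y'$.

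If $y$ is a new vertex, the successor of $v$ has the address of $v'$. The two are either both original or have the same $(c,j)$, so they coincide. If $y$ is original, then $v'$ is the first new vertex of a path and has the address of the original vertex $v$. That path starts at $v$. In both cases, $vv'$ is an edge of a path. ∎

Inserting two vertices into an edge raises $\operatorname{mc}$ by two and $\alpha$ by one. Moreover, $\operatorname{mc}(\Gamma)$ equals the independence number of a bounded-degree graph with $O(n)$ vertices. Following [10], take both orientations of every edge as vertices, and join $(u,v)$ to $(u',v')$ when $u=v'$ or $v=u'$.

An instance of Lemma 2.3 thus yields two instances of the form $(V,T,W,\kappa,g)$, with $V,T,W$ as in Lemma 5.1, a shifted threshold $\kappa$, and $g=\lceil\gamma n\rceil$:

- a *cut instance*, with $\operatorname{mc}(\Gamma(V,T))\ge\kappa$ in the yes case and $\operatorname{mc}(\Gamma(V,T))\le\kappa-g$ in the no case;
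- an *independence instance*, with the same alternatives for $\alpha(\Gamma(V,T))$.

Discarding trivial inputs, we may assume $g\le\kappa\le W|T|$ for the former and $g\le\kappa\le|V|$ for the latter.

**5.2. The kernel profile.** Both reductions use $I=J=dm$ with $m$ a large prime. For a parameter $0<\theta\le1/4$, define on $\mathbb Z_m$

$$w=\frac\theta W,\qquad p_0=1-w|V|\ge1-\theta,\qquad p=p_0+w\sum_{u\in V}z^u. \tag{5.1}$$

The data will force two phases $c_0,c_1$ of the kernel to sum approximately to $p$. The way each weight $w$ is divided between them encodes a fractional subset of $V$.

**Lemma 5.2.** *Let $c_0,c_1\ge0$ and $e=c_0+c_1-p$. Then $c_0'=\min(c_0,p)$ and $c_1'=p-c_0'$ are nonnegative, and $|c_t-c_t'|\le|e|$ pointwise for $t=0,1$.*

*Proof.* Where $c_0\le p$, the two differences are $0$ and $e$. Elsewhere they are $c_0-p$ and $c_1$, which are nonnegative and sum to $e$. ∎

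**5.3. The cost of separability.** In the first reduction, $b_2$ encodes a cut. The kernel $b_1$ solves a feedback equation that absorbs every part of the output depending on that cut. Its solution is nonnegative only if the cut is large.

**Lemma 5.3.** *Given a cut instance, one can compute $\epsilon$ with $1/\epsilon=\tilde O(n^2)$ such that, for every prime $m\ge1/\epsilon$, one can construct in time polynomial in $m$ data with the following properties.*

*(i) In the yes case, the data are noise-free.*

*(ii) In the no case, $E_{\rm cal}>\epsilon$ for every separable PSF and every SRF.*

*Proof.* Take $\theta=1/4$ in (5.1), and put

$$L=9W,\quad G=\frac1{|T|}\sum_{\nu\in T}z^\nu,\quad \tau=\frac{w^2\kappa}{|T|},\quad h=\frac{1-\tau z^L}4,\quad \delta=\frac{w^2g}{400|T|},\quad \epsilon=\delta^2.$$

Then $\tau\le1$, $1/\delta=\tilde O(n)$, and $m\ge\delta^{-2}\ge12W/\delta$.

**Construction.** Define the filters

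$$f_0=f_1=1,\qquad f'_{10}=f'_{11}=1,\quad f'_{00}=-pz^L,\qquad f''_{00}=f''_{01}=1,\quad f''_{11}=-\bar pG,$$

and let all other $f_t,f'_{st},f''_{st}$ be zero. Let every band of $\mathcal M$ equal $M$ and every band of $\mathcal H$ equal $H$, where

$$M^{st}(u,v)=\tfrac12+\tfrac16\big[(\chi f_t)(v)+(\chi f'_{st})(u+v)+(\chi f''_{st})(u-v)\big],$$

$$H(i,j)=\tfrac12+\tfrac16\big[(\chi p)(j)+(\chi\bar ph)(i-j)\big].$$

All entries lie in $[0,1]$ by (2.1).

Write $a_s(u)=b_1(du+s)$ and $c_t(v)=b_2(dv+t)$. By (3.1), for any SRF, every band of $\mathcal R$ equals

$$\tfrac16\big[(\chi e_1)(j)+(\chi e_2)(i+j)+(\chi e_3)(i-j)\big],$$

where

$$e_1=c_0+c_1-p,\qquad e_2=a_1(c_0+c_1)-pz^La_0c_0,\qquad e_3=a_0(\bar c_0+\bar c_1)-\bar pGa_1\bar c_1-\bar ph.$$

The three terms are orthogonal on $\mathbb Z_m^2$. Indeed, each $\chi e_l$ has zero sum, and any two of $j,i+j,i-j$ form a coordinate system. Hence

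$$36E_{\rm cal}=\sum_{l=1}^3\Big(\|e_l\|_2^2-\frac{(\Sigma e_l)^2}m\Big). \tag{5.2}$$

For any nonnegative splitting $p=c_0'+c_1'$, set $\Psi=z^LGc_0'\bar c_1'$. Then $\Psi\ge0$ and $\|\Psi\|_1\le1/4$, so

$$(1-\Psi)^{-1}h=\frac14\Big(1+\sum_{j\ge0}\Psi^j(\Psi-\tau z^L)\Big). \tag{5.3}$$

Put $y_u=c_1'(u)/w\in[0,1]$ for $u\in V$. The mass at the origin does not contribute to $\Psi(L)$, because $V\cap T=\emptyset$. Therefore

$$\Psi(L)=\frac{w^2}{|T|}\sum_{u,v\in V,\ u-v\in T}(1-y_u)y_v. \tag{5.4}$$

The sum is the expected size of the cut obtained by selecting each $u$ independently with probability $y_u$.

**The yes case.** Let $U\subset V$ define a cut of size at least $\kappa$. Take $c_1=w\sum_{u\in U}z^u$ and $c_0=p-c_1$, and form $\Psi$ from this splitting. By (5.4), $\Psi-\tau z^L\ge0$. By (5.3), the function $a=(1-\Psi)^{-1}h$ is nonnegative, and its mass is at most $1/3$.

Put $a_1=z^Lc_0a$. Let $a_0$ be $a$ plus the nonnegative constant function that makes $\Sigma a_0+\Sigma a_1=1$, and set all remaining phases to zero. Then $e_1=0$, while $e_2$ and $e_3$ are constant functions. Convolution with $\chi$ annihilates constants, so $\mathcal R=0$. The HR-HSI with all bands equal to $M$ fits both observations exactly.

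**The no case.** Suppose that $E_{\rm cal}\le\delta^2$. The $\ell^1$ norms of $e_1,e_2,e_3$ are at most $2,1,3/2$. Thus (5.2) gives $\|e_l\|_2\le7\delta$.

Take $c_0',c_1'$ from Lemma 5.2, and substitute them for $c_0,c_1$ in $e_2$ and $e_3$. Since $\|a_0\|_1+\|a_1\|_1\le1$, each changes by at most $7\delta$ in $\ell^2$. Moreover, $p_0\ge3/4$ implies $\|pf\|_2\ge\|f\|_2/2$ for all $f$, and likewise for $\bar p$. It follows that

$$\|a_1-z^Lc_0'a_0\|_2\le28\delta,\qquad \|a_0-G\bar c_1'a_1-h\|_2\le28\delta.$$

Eliminating $a_1$ gives $\|(1-\Psi)a_0-h\|_2\le56\delta$, and hence

$$\|a_0-(1-\Psi)^{-1}h\|_2\le75\delta. \tag{5.5}$$

As a polynomial in $z$, the function $\Psi$ has exponents in $(6W,12W)$. For $j\ge2$, the power $\Psi^j$ can therefore reach the residue $L=9W$ only after wrapping around $\mathbb Z_m$. This requires $j>m/(12W)\ge1/\delta$, so

$$\sum_{j\ge2}\Psi^j(L)\le\tfrac43\,4^{-1/\delta}\le\delta.$$

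In the no case, (5.4) gives $\Psi(L)\le\tau-400\delta$. Evaluating (5.3) and (5.5) at $L$, we obtain

$$a_0(L)\le\tfrac14(-400\delta+\delta)+75\delta<0.$$

This contradicts $b_1\ge0$. ∎

**5.4. The cost of nonnegativity.** In the preceding reduction, the unknown set is tested through a product of two kernels, whose relevant entries have size about $1/n$. We now multiply a kernel by the unknown image, whose entries have size about $1$. Nonnegativity and the MSI together bound these entries from both sides.

**Lemma 5.4.** *Suppose that $K'\ge2$ and some window has at least two bands. Given an independence instance, one can compute $\epsilon$ with $1/\epsilon=\tilde O(n)$ such that, for every prime $m\ge1/\epsilon$, one can construct in time polynomial in $m$ data with the following properties.*

*(i) In the yes case, the data are noise-free.*

*(ii) In the no case, $E_{\rm fus}>\epsilon$ for every $\mathcal S\ge0$, every PSF, and every SRF.*

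*Proof.* Let $C_0\ge10$ be a sufficiently large integer depending only on $d$. In (5.1), take

$$\theta=\frac{g}{C_0|T|W}\le\frac1{C_0},\qquad\text{and put}\qquad \epsilon=\frac{\theta^4}W.$$

Then $1/\theta=\tilde O(1)$ and $1/\epsilon=\tilde O(n)$. Implied constants below depend only on $d$, and not on $C_0$.

**Construction.** For $A\in\{4W,8W,\dots,4W\lfloor m/(4W)\rfloor\}$, call $(A-3W,A+W]$ a *block*. The blocks are disjoint in $\mathbb Z_m$, and there are at least $m/(8W)$ of them. The sets $A-V$, $\{A\}$, and $A+T$ are disjoint subsets of the block of $A$. Define $\mu$ and $\eta$ on $\mathbb Z_m$ as follows.

| Position | $A-V$ | $A$ | $A+T$ | elsewhere |
|---|---|---|---|---|
| $\mu$ | $1$ | $4\theta^2$ | $3\theta$ | $3\theta$ |
| $\eta$ | $2\theta$ | $w\kappa+3\theta^2$ | $3\theta^2$ | $2\theta$ |

We have $0\le\eta\le2\theta$ and $\eta\le p\mu\le1$. Indeed, $(p\mu)(A)=4p_0\theta^2+w|V|\ge\eta(A)$, and $p\mu\ge3p_0\theta\ge2\theta$ at all other positions.

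Relabel the windows so that $|\Omega_2|\ge2$, and fix $\ell\in\Omega_2$. Call $00$ and $01$ the *main phases*. On the main phases, set

$$M_1^{st}(u,v)=\tfrac12+\tfrac12\chi(v),\qquad M_2^{st}(u,v)=\tfrac12\mu(v).$$

On all other phases, set $M_1^{st}=1/2$ and $M_2^{st}=0$. The HSI bands are

$$H_k(i,j)=\begin{cases}\frac12+\frac12(\chi p)(j),&k\in\Omega_1,\\ \eta(j),&k=\ell,\\ (p\mu-\eta)(j),&k\in\Omega_2\setminus\{\ell\}.\end{cases}$$

All remaining bands of both observations are zero.

**The yes case.** Let $U\subset V$ be independent with $|U|=\kappa$. Take $b_1$ to be the unit mass at the origin. Give $b_2$ the phases $c_1=w\sum_{u\in U}z^u$ and $c_0=p-c_1$.

Let $\sigma_1$ be the indicator function of $\bigcup_A(A-U)$. Then $c_1\sigma_1\le\theta$ everywhere. It equals $w\kappa$ at each $A$, and it vanishes on $A+T$ because $U$ is independent. Thus $f=\eta-c_1\sigma_1$ takes values in $[3\theta^2,2\theta]$, with $f(A)=3\theta^2$.

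Write $c_0=p_0+c$, where $c\ge0$ has mass at most $\theta$. The map $\sigma\mapsto(f-c\sigma)/p_0$ is a contraction of $[0,3\theta]^{\mathbb Z_m}$ into itself. Its fixed point $\sigma_0$ satisfies

$$c_0\sigma_0+c_1\sigma_1=\eta,\qquad \sigma_0(A)\le3\theta^2/p_0\le4\theta^2.$$

Hence $0\le\sigma_t\le\mu$ for $t=0,1$.

Give band $\ell$ of $\mathcal S$ the main phases $\sigma_0(v),\sigma_1(v)$. Give the other bands of $\Omega_2$ the main phases $\mu(v)-\sigma_0(v),\mu(v)-\sigma_1(v)$. The other phases of these bands are zero. Let the bands of $\Omega_1$ equal $M_1$, and let all remaining bands vanish. Any SRF whose second row gives weight $1/2$ to $\ell$ now fits both observations exactly.

**The no case.** Suppose that $E_{\rm fus}\le\epsilon$ for some $\mathcal S\ge0$, some general PSF $x$, and some SRF. Put

$$q=P_3(2,\ell),\qquad c_{st}(v)=\sum_ux^{st}(u,v),\qquad c_0=c_{00},\qquad c_1=c_{01},\qquad e=c_0+c_1-p.$$

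By (3.1), the first two bands of $\mathcal R$ are the following functions of the column index:

$$\tfrac12\chi e,\qquad r_1:=\tfrac12e\mu+(q-\tfrac12)(p\mu-2\eta). \tag{5.6}$$

Both have mean square $O(\epsilon)$ by Lemma 3.2(i). Since $|\Sigma e|\le1$ and $m\ge1/\epsilon$, formula (2.1) gives $\|e\|_2=O(\sqrt\epsilon)$. Also, $\Sigma e\le0$, and the negative part of $e$ is supported on $V\cup\{0\}$. Therefore

$$\|e\|_1\le2\sqrt{W+1}\,\|e\|_2=O(\theta^2). \tag{5.7}$$

Let $\sigma_{st}(v)$ be the average over $u$ of phase $st$ of band $\ell$ of $\mathcal S$. Let $\xi_{st}(v)$ be the same average for band $2$ of $\mathcal S\times_3P_3-\mathcal M$. Define

$$r_2=\sum_{s,t}c_{st}\sigma_{st}-\eta,\qquad r_3=\sum_{s,t}c_{st}|\xi_{st}|.$$

The function $r_2$ is the average over rows of band $\ell$ of $\mathcal P_x\mathcal S-\mathcal H$. By Jensen's inequality and $\sum_{s,t}\|c_{st}\|_1=1$, both $r_2$ and $r_3$ have mean square $O(\epsilon)$. There is consequently a block on which $r_1^2+r_2^2+r_3^2$ sums to $O(W\epsilon)=O(\theta^4)$. Fix this block and its point $A$. All three functions are $O(\theta^2)$ at every point of it.

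On $A-V$ we have $p\mu-2\eta\ge1-5\theta\ge1/2$. Thus (5.6) and (5.7) give $q=1/2+O(\theta^2)$, and we may assume $q\ge1/4$.

Let $\mu_{st}$ equal $\mu$ on the main phases and zero otherwise. Because $\mathcal S\ge0$,

$$0\le q\sigma_{st}\le\tfrac12\mu_{st}+|\xi_{st}|.$$

Replacing $\sigma_{st}$ by $\min(\sigma_{st},\mu_{st})$ therefore changes it by at most $O(\theta^2)+4|\xi_{st}|$. Denote the two resulting main phases by $\sigma_0',\sigma_1'$, and take $c_0',c_1'$ from Lemma 5.2. Using (5.7) and the bounds on $r_2$ and $r_3$, we obtain

$$c_0'\sigma_0'+c_1'\sigma_1'=\eta+O(\theta^2)\quad\text{on the block},\qquad 0\le\sigma_t'\le\mu,\qquad c_0'+c_1'=p. \tag{5.8}$$

These relations are symmetric in the two phases, so we may assume $c_0'(0)\ge p_0/2$. Since $\eta\le2\theta$, they then imply $\sigma_0'=O(\theta)$ on the block.

For $u\in V$, put $y_u=c_1'(u)/w$ and $y_u'=\sigma_1'(A-u)$, both of which lie in $[0,1]$. Evaluate (5.8) at $A$. The kernel masses at the origin contribute at most $\mu(A)=4\theta^2$. The rest of $c_0'$ has mass at most $\theta$ and contributes $O(\theta^2)$. Hence

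$$w\sum_{u\in V}y_uy_u'=w\kappa+O(\theta^2).$$

Evaluating (5.8) at $A+\nu$ for $\nu\in T$, and dropping nonnegative terms, gives

$$w\sum_{u,v\in V,\ u-v=\nu}y_uy_v'=O(\theta^2).$$

Now select each $u$ independently with probability $y_uy_u'$, and delete one endpoint of every selected edge. The result is an independent set. Taking expectations yields

$$\alpha(\Gamma(V,T))\ge\sum_uy_uy_u'-\sum_{u-v\in T}y_uy_v'\ge\kappa-O\Big(\frac{|T|\theta^2}w\Big)=\kappa-O\Big(\frac g{C_0}\Big).$$

For large $C_0$, this exceeds $\kappa-g$, a contradiction. ∎

**5.5. The exponents.** We can now combine the reductions with the algorithms.

**Theorem 5.5.** *Fix any $d\ge2$, and assume ETH.*

*(i) Separable calibration and separable signed fusion have exponent exactly $1/2$.*

*(ii) If $K'\ge2$ and some window has at least two bands, then nonnegative fusion has exponent exactly $1$, in both its general and its separable version.*

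*Without assuming ETH, an algorithm for any of these problems running in time polynomial in $N$ and $1/\epsilon$ implies $\mathrm P=\mathrm{NP}$.*

*Proof.* The upper bounds follow from Section 4.3 and Lemma 3.2(ii).

For the lower bounds, start from an instance of Lemma 2.3. Apply Lemma 5.3 or Lemma 5.4 with the least admissible prime $m$, so that $N=n^{O(1)}$. Run the supposed algorithm up to its time bound, and accept if it returns a feasible point with misfit at most $\epsilon$. This happens in the yes case and is impossible in the no case.

A running time $N^{O(\epsilon^{-a})}$ becomes $2^{\tilde O(n^{2a})}$ in (i) and $2^{\tilde O(n^a)}$ in (ii). Lemma 2.3 excludes $a<1/2$ and $a<1$, respectively. Signed fusion inherits the lower bound for calibration by Lemma 3.2(i). A running time polynomial in $N$ and $1/\epsilon$ becomes polynomial in $n$, which proves the last assertion. ∎

**Theorem 5.6.** *Fix $\lambda_1>0$ and $\lambda_2\ge0$, and let the windows be as in Theorem 5.5(ii). A feasible point of (3.2) with $F\le F^*+\epsilon$ can be found in time $N^{O(1/\epsilon)}$. Under ETH, it cannot be found in time $N^{O(\epsilon^{-a})}$ for any $a<1$, even for noise-free data. The lower bound holds for every choice of the unitary transform $\Phi$, including data-dependent choices.*

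*Proof.* The upper bound is Theorem 4.3. For the lower bound, let $\epsilon_0$ be the tolerance in Lemma 5.4, and put $\epsilon=\min(1,\lambda_1)\epsilon_0/4$. If $I=J$ and $0\le\mathcal S\le1$, then for every unitary $\Phi$,

$$\|\mathcal S\|_{\rm TTNN}\le\sqrt{IK}\,\|\mathcal S\|_F\le KI^{3/2}.$$

Choose an admissible prime $m=n^{O(1)}$ with $\lambda_2K/\sqrt{dm}\le\epsilon$. In the yes case, $F^*\le\epsilon$. A point with $F\le F^*+\epsilon$ then satisfies

$$E_{\rm fus}\le\frac{2F}{\min(1,\lambda_1)}\le\epsilon_0.$$

The proof of Theorem 5.5(ii) now applies. ∎

**Corollary 5.7.** *Assume ETH, and let $\zeta>0$. No polynomial-time algorithm attains $E_{\rm cal}\le(\log N)^{-2-\zeta}$ with a separable PSF on all noise-free data. For windows as in Theorem 5.5(ii), none attains $E_{\rm fus}\le(\log N)^{-1-\zeta}$ with $\mathcal S\ge0$ on all noise-free data.*

*Proof.* Choose $\beta>0$ with $(1-\beta)(2+\zeta)>2$, which also gives $(1-\beta)(1+\zeta)>1$. In Lemmas 5.3 and 5.4, take a prime $m$ within a factor of two of $2^{n^{1-\beta}}$. For large $n$, the stated misfits are below the tolerances of those lemmas. The construction and the supposed algorithm take time $2^{O(n^{1-\beta})}$, contradicting Lemma 2.3. ∎

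*Remark 5.8.* We comment on the scope of these results.

(a) Worst-case data: The lower bounds concern specially constructed images. They are compatible with good performance of local methods on natural scenes, but they show that a global guarantee for an efficient solver needs further assumptions.

(b) Kernel length: The reductions use long kernels, which the model of [12] permits. If $b_1$ and $b_2$ are restricted to $L_0$ prescribed taps, Algorithm 4.1 needs at most $L_0^{2k}$ convex programs.

(c) Logarithmic factors: We determine the power of $1/\epsilon$ in the exponent. We do not decide whether a running time of the form $f(\epsilon)N^{O(1)}$ is possible.

## 6. Conclusion.

In this paper, we have determined the accuracy exponents of blind hyperspectral and multispectral image fusion under ETH. Noise-free data can be fitted in polynomial time when the PSF is general and the HR-HSI is signed. A separable PSF raises the exponent to $1/2$, and a nonnegative HR-HSI raises it to $1$. Explicit approximation schemes attain both values, and the exponent $1$ also governs the full TTNN-regularized model. Thus each of the two constraints that shrink the solution space is, by itself, enough to make the problem NP-hard.
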